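# The exact rate of decentralized stochastic optimization over unstable and noisy networks

Claude

*Autonomous unpublished manuscript*

*Keywords:* Decentralized learning, Stochastic gradient descent, Unstable networks, Minimax rate

## Abstract

Zheng et al. gave an $O(1/\sqrt{nK})$ rate for non-convex decentralized SGD when $n$ workers run for $K$ iterations and may be disconnected for $\tau$ iterations at a time. Their bound needs bounded data heterogeneity and $K\gtrsim n^5$. We determine the best possible rate in high dimension, up to absolute constants, when the links are both unstable and noisy. The rate has three terms. Two are a statistical term of order $K^{-1/2}$ and a communication term of order $K^{-1}$. The third has order $K^{-2/3}$ and arises because stochastic gradients lose information as they are added along a path. We prove that no coding scheme and no amount of interaction removes it. We also give an algorithm that attains all three terms without any heterogeneity assumption. For diameter $D$ and signal-to-noise ratio $\nu$, linear speedup therefore begins after $\Theta\big(n(\tau+1)^2(D+\nu^{-1}\log D)^2\big)$ iterations.

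## 1. Introduction

In decentralized learning, $n$ workers communicate with their neighbors in a graph to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

On edge devices, connections drop and the messages that do arrive are noisy. Zheng et al. [1] proposed RDSGD for outages lasting at most $\tau$ iterations. With a tuned learning rate, their main theorem bounds the expected squared gradient at a random iterate by

$$O\Big(\frac{(\Delta+L)\sqrt{\sigma^2+\varsigma^2}}{\sqrt{nK}}+\frac{L\Delta+\tau^2L^2}{K}\Big),\qquad\text{once } K\gtrsim\frac{n^5L^2}{(\sigma^2+\varsigma^2)(1-\sqrt\rho)^4}.$$

Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, $\varsigma^2$ the heterogeneity and $1-\rho$ the spectral gap.

This leaves open how much outages and noise must cost. Let $D$ bound the diameter, let $\nu$ be the signal-to-noise ratio of a link, and put

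$$R=(\tau+1)\Big(D+\frac1\nu\Big),\qquad \Lambda=\frac{(\tau+1)\log D}{\nu}.$$

We show that the answer is

$$\mathcal E(K)=\sigma\sqrt{\frac{L\Delta}{nK}}+\Big(\frac{\Lambda}{n}\Big)^{1/3}\Big(\frac{\sigma L\Delta}{K}\Big)^{2/3}+\frac{R\,L\Delta}{K}. \tag{1}$$

The outer terms are what the number of samples, the distances and the capacity of a single cut suggest. The middle term comes from the combined effect of many cuts.

**Table 1.** Related rates, with $L$ and $\Delta$ suppressed. The network and noise models differ between rows.

| Algorithm | Unstable links | Link noise | Convergence rate |
|---|---|---|---|
| DeTAG [2], MG-DSGD [3] | ✗ | ✗ | $\tilde O\big(\sigma/\sqrt{nK}+1/(K\sqrt{1-\rho})\big)$ |
| RDSGD [1] | ✓ | ✗ | $O\big(\sqrt{(\sigma^2+\varsigma^2)/(nK)}+(1+\tau^2)/K\big)$ for $K\gtrsim n^5$ |
| DIMIX [7] | ✓ | ✓ | $O(K^{-1/3+\epsilon})$ |
| TiCoPD [8] | ✓ | ✓ | $O(K^{-1/3})$ |
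| **This paper** | ✓ | ✓ | $\Theta(\mathcal E(K))$, optimal among all algorithms |

**Main Contributions:**

- We give a new algorithm that attains (1) on every connected graph. It needs neither bounded heterogeneity nor bounded gradients.
- We prove that (1) is a lower bound for all randomized algorithms with arbitrary messages. This holds on a worst-case graph of each size and diameter bound, and on the ring used in the experiments of [1].
- The key step is an inequality for adding Gaussian vectors along a path (Lemma 5). It improves the single-cut bound by a logarithmic factor and allows unlimited interaction.

**Road Map:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the algorithm and its analysis, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Related work

**Decentralized training.** For noiseless gossip, rates that are optimal up to logarithms are known on static [2,3] and time-varying [4] networks. Spanning trees and pipelined aggregation are used in [5,6]. The closest optimization result is that of Tyurin [6], who determines the time complexity under bandwidth limits up to logarithms. His lower bounds cover zero-respecting methods that send selected coordinates, and he leaves general compressors and algorithms open.

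**Distributed training with faulty models.** DIMIX [7] and TiCoPD [8] converge under persistent link noise. They allow more general noise than we do and use no channel code. Jha et al. [9] study convex optimization over one power-limited Gaussian channel.

A bound for a noisy variant of RDSGD, independent of the noise variance, is also stated in [1]. We do not use it as a benchmark. For $f_i(x)=\sqrt{1+\|x\|^2}$ and $\tau=0$, that variant adds fresh Gaussian noise of fixed variance to the mean model at every iteration, so its expected squared gradient stays bounded away from zero.

**Accumulation of distortion.** A logarithmic penalty for in-network averaging was proved for weighted-sum protocols by Su and El Gamal [10], and for aggregation along trees by Yang, Grover and Kar [11]. The streaming coin problem has a similar penalty [12,13]. These works motivate Lemma 5, including the idea of adding information over scales.

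**Borrowed tools.** Our algorithm uses normalized steps with gradient differences [14], a dyadic arrangement of those differences [15], stochastic quantization [16], and modular summation after a random rotation [17]. Our lower bound uses randomly rotated chain functions [18,19], the splitting of a chain between workers [20,2], and the Fisher-information approach of [21]. The necessity of the first term of (1) is due to [19].

## 3. Preliminaries

The workers are the vertices of a connected undirected graph of diameter at most $D$, where $2\le D\le n$. Time consists of $K$ *slots*, which correspond to the iterations of [1]. In a slot, each worker draws one stochastic gradient at a point of its choice and then transmits one vector of $\mathbb R^d$ to its neighbors. At the end, worker $i$ outputs $\hat x_i$.

**Assumption 1** (*Bounded instability*). Each directed link is up at least once in any $\tau+1$ consecutive slots. A link that is down delivers nothing. An adversary may choose the link states of a slot at any time before that slot's channel noise is drawn.

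**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3** (*Noisy links*). A transmitted vector $a$ satisfies $\|a\|^2\le\nu\sigma_g^2d$. A link that is up delivers $a+\eta$, with fresh independent noise $\eta\sim\mathcal N(0,\sigma_g^2I)$.

Without the power limit, the noise could be removed by amplifying the messages.

An algorithm may know the graph and the parameters, share a random seed, and perform any local computation. Our algorithm sends the same vector to all neighbors. Our lower bound also allows different vectors.

Throughout, $c,C,C_0,C_1$ are positive absolute constants and $\log$ is the natural logarithm. We write $\bar\nu=\min\{1,\nu\}$ and $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. Assumption 2 implies $\|\nabla f(0)\|^2\le2L\Delta$.

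## 4. Clustered robust decentralized SGD

### 4.1. Algorithm

Fix a breadth-first spanning tree, which has depth at most $D$. Its root maintains an estimate $v^t$ of $\nabla f(x^t)$.

Adding noisy vectors along the tree takes about $\log D$ bits per coordinate. To reduce this load, we split the coordinates into $g$ blocks and the tree into clusters. Each cluster adds up only one random block. This divides the load by $g$ and multiplies the variance by $g$, and balancing the two effects gives the middle term of (1).

The routines ModAverage and ClusterAverage are defined in Lemmas 2 and 4. Their arguments are a bound $r$ on the means and a precision $\theta$.

**Algorithm 1.** *Input:* positive integers $T,B,g$. Set $\varepsilon=\sqrt{L\Delta/T}$, $\gamma=\varepsilon/L$ and $x^0=0$. For $t=0,\dots,T-1$:

1. If $t=0$, worker $i$ lets $y_i$ be the mean of $B$ stochastic gradients at $0$. The root obtains $v^0=\mathrm{ModAverage}(y;\,r=\sqrt{2L\Delta},\,\theta=T^{-1/2})$.
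2. If $t>0$, let $2^\ell$ be the largest power of two dividing $t$, and let $t'=t-2^\ell$. Worker $i$ averages $(\ell+1)^4B$ fresh stochastic gradients at each of $x^t$ and $x^{t'}$, and lets $y_i$ be the first average minus the second. The root sets
$$v^t=v^{t'}+\mathrm{ClusterAverage}(y;\,r=2^\ell\varepsilon,\,\theta=4^{-\ell}).$$
3. The root rounds each coordinate of $v^t/\|v^t\|$ toward zero to a multiple of $1/(2\sqrt d)$. It sends the result $p^t$ down the tree, with $p^t=0$ if $v^t=0$.
4. Each worker projects the received $p^t$ onto the unit ball and sets $x^{t+1}=x^t-\gamma p^t$.

*Output:* the root draws $\hat t$ uniformly from the $\lceil T/2\rceil$ indices with the smallest $\|v^t\|$ and announces it. Each worker outputs its copy of $x^{\hat t}$.

### 4.2. Theoretical results

For a sufficiently large $C_0$, define

$$m=\Big\lceil\frac{C_0\log(ndK)}{d\bar\nu}\Big\rceil,\qquad R_m=(\tau+1)\Big(mD+\frac1\nu\Big).$$

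Thus $R_m=R$ as soon as $d\bar\nu\ge C_0\log(ndK)$.

**Theorem 1.** *Under Assumptions 1–3, suppose that $g\le\lceil\log D\rceil$ and*

$$K\ge C_1\Big(T\Big(B+R_m+\frac\Lambda g\Big)+\frac{(\tau+1)\log n}{\bar\nu}\Big). \tag{2}$$

*Then Algorithm 1 finishes within $K$ slots, and every worker satisfies*

$$\mathbb E\|\nabla f(\hat x_i)\|^2\le C\Big(\frac{L\Delta}{T}+\frac{g\sigma^2}{nB}\Big).$$

Tuning the parameters gives the rate.

**Corollary 1.** *If $K\ge2C_1(\tau+1)\log(n)/\bar\nu$, the workers can guarantee*

$$\mathbb E\|\nabla f(\hat x_i)\|^2\le C\min\{L\Delta,\mathcal E(K)\},$$

*with $R_m$ in place of $R$ in (1).*

- **Heterogeneity.** The bound does not involve $\varsigma$, even at the starting point.
- **Linear speedup.** The leading term is that of centralized minibatch SGD. It does not depend on $\tau$, $D$ or $\nu$.
- **Comparing with RDSGD.** On noiseless links one vector carries a packet of any length, so every pass through the tree takes $O((\tau+1)D)$ slots. The proof then gives $O\big(\sigma\sqrt{L\Delta/(nK)}+(\tau+1)DL\Delta/K\big)$ for all $d$ and $K$. On a ring, linear speedup starts at $K\asymp n^3(\tau+1)^2$, while the condition of [1] requires $K\gtrsim n^{13}$.

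### 4.3. Analysis of Algorithm 1

We first turn the links into nearly reliable packet links. Let $b=\lfloor md\bar\nu/16\rfloor$, so that $b\ge md\bar\nu/32\ge(C_0/32)\log(ndK)$. A *tick* consists of $m(\tau+1)$ slots.

**Lemma 1.** *In one tick a worker can broadcast a packet of $b$ bits, which each neighbor decodes with error probability at most $e^{-b}$.*

**Proof.** Let $N=md$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. A greedy choice therefore gives $2^b$ words in $\{\pm\sqrt\nu\sigma_g\}^N$ with pairwise squared Euclidean distances at least $N\nu\sigma_g^2$.

Cut the word into $m$ vectors and repeat each for $\tau+1$ slots. The receiver keeps the first copy of each that arrives. By Assumption 1, the retained noise vectors are independent Gaussians. Nearest-neighbor decoding fails with probability at most $2^be^{-N\nu/8}\le e^{-b}$. □

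Packets are pipelined. In an upward pass, a worker at depth $k$ sends its $j$th packet in tick $D-k+j$, just after receiving the $j$th packets of its children. Downward passes are symmetric. A pass of $J$ packets thus takes at most $D+J$ ticks. Hence, for any $z\geq0$,

$$\text{a pass of } O(D+zd/b)\text{ packets takes } O\big(R_m+z(\tau+1)/\bar\nu\big)\text{ slots.} \tag{3}$$

In Lemmas 2–4 we assume that all packets are decoded correctly. In Lemmas 2 and 4, the vectors $y_i$ are independent, with means $\mu_i$ and a known bound $\|y_i-\mu_i\|_{\rm rms}\le s$. We put $\mu=\frac1n\sum_i\mu_i$ and assume $K^{-2}\le\theta\le1$.

**Lemma 2** (*ModAverage*). *If $\|\mu\|\le r$, the root can compute $\hat y$ with $\|\hat y-\mu\|_{\rm rms}\le C(\theta r+s/\sqrt n)$ in $O\big(R_m+(\tau+1)\log(n/\theta)/\bar\nu\big)$ slots.*

**Proof.** Draw a uniformly random orthogonal matrix $O$ from the shared seed. Let $\varrho=\theta r/\sqrt d$ and $A=\lceil\theta^{-2}\rceil$. Worker $i$ rounds $Oy_i/\varrho$ to a nearest integer vector $z_i$. With $w=\frac\varrho n\sum_iz_i$ and $\mu'=O\mu$, we have $\|w-\mu'\|_{\rm rms}\le s/\sqrt n+\theta r/2$.

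The workers add the $z_i$ modulo $4nA$ along the tree. The root takes representatives in $[-2nA,2nA)$, multiplies by $\varrho/n$ to get $\hat w$, and returns $O^\top\hat w$. The time bound follows from (3).

Consider a coordinate $j$.

- If $|\mu'_j|\le A\varrho$, then either $\hat w_j=w_j$ or $|w_j-\mu'_j|\ge A\varrho$. In both cases $|\hat w_j-\mu_j'|\le3|w_j-\mu_j'|$.
- If $|\mu'_j|>A\varrho$, then $|\hat w_j-\mu_j'|\le3|\mu_j'|\le3|\mu_j'|^2/(A\varrho)$.

Since $\mathbb E|\mu_j'|^4\le3r^4/d^2$, we obtain $\mathbb E\|\hat w-\mu'\|^2\le9\,\mathbb E\|w-\mu'\|^2+27\theta^2r^2$. □

Next, suppose integer vectors of length $d'$ are placed at some vertices of a rooted subtree. Call a vertex a *merger* if it holds an input or has inputs in at least two of its child branches. Let $S_j$ be the sum of the inputs at or below $j$.

**Lemma 3.** *Suppose every upward path contains at most $h$ mergers, and that $h$ and the sum of the input norms are at most $(ndK)^{10}$. A pass of $O(1+d'\log(2h)/b)$ packets gives the top vertex the sum of the inputs plus an error $e$. Conditionally on the inputs,*

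$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le h^{-2}\sum_{\text{mergers }j}\|S_j\|^2 .$$

*The result is an integer vector whose norm is at most three times the sum of the input norms.*

**Proof.** Let $q=2h$. For $z\in\mathbb Z^k$, put $\lambda=\max\{1,\lceil\|z\|/(q\sqrt k)\rceil\}$. Let $Q(z)$ round each coordinate without bias to an adjacent multiple of $\lambda$. If $\lambda=1$ there is no error, and otherwise $\lambda\le2\|z\|/(q\sqrt k)$. Hence

$$\mathbb E\|Q(z)-z\|^2\le\|z\|^2/q^2,\qquad\|Q(z)\|\le(1+2/q)\|z\|.$$

A merger adds what it holds and receives, and applies $Q$ to chunks of length at most $k$. Other vertices forward their packets. Since $(1+2/q)^h\le3$, the norm bound follows. In particular, $\lambda$ fits in $b/2$ bits.

The integer vector $Q(z)/\lambda$ has $\ell_1$ norm at most $(q+1)k$, so it takes at most $2^k\binom{(q+2)k}{k}\le(6(q+2))^k$ values. Therefore a chunk of length $k=\lfloor b/(2\log_2(6(q+2)))\rfloor\ge1$ fits in one packet.

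The rounding errors $e_j$ at the mergers are martingale differences. Thus

$$\mathbb E\|e_j\|^2\le q^{-2}\Big(\|S_j\|^2+\sum_{j'\text{ strictly below }j}\mathbb E\|e_{j'}\|^2\Big).$$

Summing over $j$ gives $q^2\,\mathbb E\|e\|^2\le\sum_j\|S_j\|^2+h\,\mathbb E\|e\|^2$, which proves the claim. □

**Lemma 4** (*ClusterAverage*). *Suppose $\|\mu_i\|\le r$ for all $i$, and $g\le\lceil\log D\rceil$. The root can compute $\hat y$ with*

$$\|\hat y-\mu\|_{\rm rms}\le C\big(\theta r+s\sqrt{g/n}\big)$$

*in $O\big(R_m\log(2/\theta)+\Lambda/g\big)$ slots.*

**Proof.** If $n<g/\theta^2$, then $g\le2\sqrt n$ gives $\log n=O(\log(2/\theta))$, and Lemma 2 suffices. Assume from now on that $n\ge g/\theta^2$.

*Discretization.* Let $a=r+s$. Worker $i$ projects $y_i$ onto the ball of radius $na$ and rounds toward zero on the grid of mesh $a/(n\sqrt d)$. Call the result $\tilde y_i$. In grid units it is an integer vector of norm at most $n^2\sqrt d$.

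The projection does not increase the variance, and it moves the mean by at most $\mathbb E\|y_i\|^2/(4na)\le a/n$. Rounding moves the vector by at most $a/n$. So every set $I$ of workers satisfies

$$\Big\|\sum_{i\in I}(\tilde y_i-\mu_i)\Big\|_{\rm rms}\le s\sqrt{|I|}+2(r+s). \tag{4}$$

*Clusters.* Let $k=\lfloor\theta^2n/g\rfloor\ge1$. While at least $k$ non-root vertices remain, take a lowest vertex with at least $k$ remaining proper descendants. Each of its child branches has at most $k$ vertices. Remove branches with between $k$ and $2k$ vertices in total. The removed vertices form a cluster, and the chosen vertex is its *top*. The vertices left at the end form one more cluster, whose top is the root.

This gives at most $3g/\theta^2$ clusters, of sizes $n_c\le2k$. They reach their tops through edge-disjoint subtrees. By (4), every subset $I$ of a cluster satisfies

$$\mathbb E\Big\|\sum_{i\in I}\tilde y_i\Big\|^2\le|I|\,w^2,\qquad w^2=18(2kr^2+s^2). \tag{5}$$

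*Random blocks.* Split the coordinates into $g$ nearly equal blocks. Arrange the clusters into at most $h'=\lceil3/\theta^2\rceil$ teams of at most $g$ clusters. Each team assigns distinct blocks to its clusters by an independent uniform cyclic shift.

Let $P_c$ project onto the block of cluster $c$, and let $Y_c=\sum_{i\in c}\tilde y_i$. Then $\mathbb EP_c=I/g$. The shifts are independent and the blocks within a team are disjoint, so

$$\mathbb E\Big\|\sum_c(P_c-I/g)Y_c\Big\|^2\le\sum_c\mathbb E\|P_cY_c\|^2\le nw^2/g .$$

*Two passes.* First, all clusters apply Lemma 3 in parallel to their own blocks, with $h=D+1$. The top of cluster $c$ obtains $z_c=P_cY_c+e_c$. By (5), $\mathbb E\|e_c\|^2\le n_cw^2/g$, and so $\mathbb E\|z_c\|^2\le2n_cw^2/g$.

Second, apply Lemma 3 on the whole tree to each block, sending the blocks one after another. A block has at most $h'$ inputs. Each merger on an upward path increases the number of inputs below it, so we may take $h=h'$. By Cauchy–Schwarz, the total mean squared error of this pass is at most $\sum_c\mathbb E\|z_c\|^2\le2nw^2/g$.

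The root returns $g/n$ times the result. All these errors are conditionally centered, so

$$\mathbb E\Big\|\hat y-\frac1n\sum_i\tilde y_i\Big\|^2\le\frac{4gw^2}n\le C\Big(\theta^2r^2+\frac{gs^2}n\Big).$$

Together with (4) and $1/n\le\theta$, this proves the error bound.

The two passes use $O(1+d\log(D)/(gb))$ and $O(g+d\log(2/\theta)/b)$ packets. Now apply (3), using $(\tau+1)/\bar\nu\le R$ and $(\tau+1)\log(D)/(g\bar\nu)\le R+\Lambda/g$. □

These lemmas give the main upper bound.

**Proof of Theorem 1.** At most $T/2^\ell$ steps have exponent $\ell$. Each takes $O((\ell+1)^4B+(\ell+1)R_m+\Lambda/g)$ slots. This includes sending $p^t$: the integer vector $2\sqrt d\,p^t$ has $\ell_1$ norm at most $2d$, so it can be written in $4d$ bits. Summing over $\ell$ and adding step $0$ and the final announcement gives the right side of (2).

Consider first the run without decoding errors, and let $e^t=v^t-\nabla f(x^t)$. Since $\|p^t\|\le1$, we have $\|\nabla f_i(x^t)-\nabla f_i(x^{t'})\|\le2^\ell\varepsilon$. Lemma 4, applied conditionally on the past with $s^2=2\sigma^2/((\ell+1)^4B)$, gives

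$$\|e^t-e^{t'}\|_{\rm rms}\le C\Big(2^{-\ell}\varepsilon+(\ell+1)^{-2}\sigma\sqrt{g/(nB)}\Big).$$

The exponent $\ell$ strictly increases along $t\to t'\to\cdots\to0$. Summing these bounds, and using Lemma 2 for $e^0$, yields

$$\max_t\|e^t\|_{\rm rms}\le E:=C\big(\varepsilon+\sigma\sqrt{g/(nB)}\big).$$

The rounding in step 3 has error at most $1/2$, so $\langle p^t,v^t\rangle\ge\|v^t\|/2$. By smoothness,

$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|v^t\|+\gamma\|e^t\|+\frac{L\gamma^2}2 .$$

Summing over $t$ gives $\frac1T\sum_t\|v^t\|\le3\varepsilon+\frac2T\sum_t\|e^t\|$. The output rule ensures $\|v^{\hat t}\|\le\frac2T\sum_t\|v^t\|$ and $\mathbb E\|e^{\hat t}\|^2\le2E^2$. Hence $\|\nabla f(x^{\hat t})\|_{\rm rms}\le6\varepsilon+6E$.

By Lemma 1, the actual run differs from this one with probability at most $nKe^{-b}\le K^{-2}$. In that case workers keep to the schedule and replace invalid data by zero. Every output still has norm at most $T\gamma$, so its squared gradient is at most $6T^2\varepsilon^2$. Since $T\le K$, this event adds at most $6\varepsilon^2$ to the expectation. □

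**Proof of Corollary 1.** Choose

$$B=\Big\lceil\max\Big\{R_m,\ \sigma\sqrt{\frac K{nL\Delta}},\ \Big(\frac{\sigma^2\Lambda K}{nL\Delta}\Big)^{1/3}\Big\}\Big\rceil,\quad g=\max\Big\{1,\Big\lceil\frac\Lambda B\Big\rceil\Big\},\quad T=\Big\lfloor\frac K{6C_1B}\Big\rfloor .$$

Then $g\le\lceil\log D\rceil$, condition (2) holds, and $L\Delta B/K\asymp\mathcal E(K)$. If $T\ge1$, then $B\le K$, and Theorem 1 bounds the error by

$$C\Big(\frac{L\Delta B}K+\frac{\sigma^2}{nB}+\frac{\sigma^2\Lambda}{nB^2}\Big)\le\frac{3CL\Delta B}{K}.$$

If $T=0$, the workers output $0$. The error is then at most $2L\Delta\le12C_1L\Delta B/K$. □

## 5. Limits of noise robust decentralized SGD

### 5.1. Hard instances

**Definition 1.** A connected graph is an *$M$-chain* if its vertices can be split into parts $V_1,\dots,V_M$ such that:

- each part has between $n/(2M)$ and $2n/M$ vertices;
- consecutive parts are joined by at most two edges, and no other parts are joined.

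A ring with $n\ge6$ is an $\lfloor n/2\rfloor$-chain, as one sees by folding it in half. Joining the centers of $M$ nearly equal stars by a path gives an $M$-chain of diameter at most $M+1$. Throughout this section, the links are up exactly in the slots divisible by $\tau+1$.

Let $\delta=10^{-3}$ and $p_0(y)=\min\{\max\{2y,0\},1\}$. Let $p$ be the convolution of $p_0$ with a smooth probability density supported in $[\delta,2\delta]$, and let $\varphi(y)=\int_{-\infty}^yp$. Then $p=\varphi=0$ on $(-\infty,\delta]$, $0\le p'\le2$, and $p_0-4\delta\le p\le p_0$. Consequently

$$|y-p(y)|\ge\operatorname{dist}(y,\{0,1\})-4\delta,\qquad y-p(y)\le4\delta\quad\text{for }y\le\tfrac12. \tag{6}$$

Fix a smooth nonincreasing $\beta$ with $\beta=1$ on $(-\infty,\frac18]$, $\beta=0$ on $[\frac14,\infty)$, and $|\beta'|\le16$.

Let $u_1,\dots,u_T$ be orthonormal and write $x_t=\langle x,u_t\rangle$. Let $j(x)$ be the first index with $x_j<\frac12$, or $T+1$ if there is none. Define

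$$H(x)=\frac{\|x\|^2}2-\sum_t\varphi(x_t),\qquad\psi_t(x)=\beta(\|\nabla H(x)\|)\,x_t\,\mathbf 1\{j(x)=t\},$$

$$\chi(x)=\beta\Big(\frac{\|x\|}{16\sqrt T}\Big),\qquad\Psi_t(x)=\chi(x)\varphi(x_t)+\frac{\psi_t(x)}{60}.$$

For sets of workers $A_1,\dots,A_T$, the local functions and their average are

$$F_i(x)=\frac{\|x\|^2}2-\sum_{t:\,i\in A_t}\frac n{|A_t|}\Psi_t(x),\qquad F(x)=\frac{\|x\|^2}2-\sum_t\Psi_t(x).$$

We use two instances. In both, $|A_t|\ge n/10$ when $M\ge3$.

- **Instance I.** The set $A_t$ consists of the first $\lfloor M/3\rfloor$ parts for odd $t$ and the last $\lfloor M/3\rfloor$ parts for even $t$. Gradients are exact.
- **Instance II.** Every $A_t$ contains all workers, so $F_i=F$. Gradients carry additive $\mathcal N(0,s^2I/d)$ noise.

The factor $\beta(\|\nabla H\|)$ keeps $u_{t+1}$ hidden until some query yields a direction with constant correlation to $u_t$.

### 5.2. Theoretical results

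**Theorem 2.** *Let the graph be an $M$-chain with $M\ge3$, and define $R$, $\Lambda$ and $\mathcal E(K)$ with $M$ in place of $D$. Fix $L,\Delta,\nu>0$, $\sigma\ge0$, $\tau$ and $K$. For all sufficiently large $d$ and every algorithm, there is an instance satisfying Assumptions 1–3 on which*

$$\mathbb E\min_i\|\nabla f(\hat x_i)\|^2\ge c\min\{L\Delta,\mathcal E(K)\}.$$

Combining this with Corollary 1 and the examples after Definition 1 determines the rate.

**Corollary 2.** *Let $4\le D<n$ and $K\ge2C_1(\tau+1)\log(n)/\bar\nu$. For all sufficiently large $d$, the minimax value of $\max_i\mathbb E\|\nabla f(\hat x_i)\|^2$ on the worst graph with $n$ vertices and diameter at most $D$ is*

$$\Theta\big(\min\{L\Delta,\mathcal E(K)\}\big).$$

*The same holds on the ring with $n\ge6$ and $D=\lfloor n/2\rfloor$.*

- **Exact transient time.** The first term of (1) dominates precisely when
$$K\gtrsim\frac{nL\Delta}{\sigma^2}(\tau+1)^2\Big(D+\frac{\log D}\nu\Big)^2.$$
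- **Size of the middle term.** It dominates when $R^3/\Lambda\ll\sigma^2K/(nL\Delta)\ll\Lambda^2$. It exceeds the other terms by at most a factor $(\log D)^{1/3}$. For $\nu\le1/D$, it lengthens the transient time by a factor of order $\log^2D$.
- **Identical data.** The middle term comes from Instance II, so it is not caused by heterogeneity.

### 5.3. Analysis of the hard instances

We begin with the accumulation inequality. A *line protocol with budget $\kappa$* has parties $1,\dots,M$ with independent inputs and private randomness. Neighbors exchange finitely many messages on a fixed schedule. The law of each message is determined by the sender's *view*, which consists of its input, its randomness, and the messages it has sent and received.

Each message has a fixed reference law and a fixed bound on the Kullback–Leibler divergence of its conditional law from that reference. On every edge, these bounds add up to at most $\kappa$.

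**Lemma 5.** *Suppose the inputs $Z_1,\dots,Z_M$ are standard Gaussian vectors in $\mathbb R^d$, and let $\mathcal V$ be the final view of party $M$. Then*

$$\Big\|\mathbb E\Big[\sum_jZ_j\,\Big|\,\mathcal V\Big]\Big\|_{\rm rms}\le13\sqrt{\frac{\kappa M}{\log M}}+3\sqrt{d\sqrt M}.$$

**Proof.** Let $\Pi_j$ list the messages between parties $j$ and $j+1$. Extend the line to $\mathbb Z$ with zero inputs and empty transcripts. We use two facts.

(i) The joint density is a product of one factor per party, each depending only on that party's view. So, given any set of transcripts, the segments between them are independent. The conditional law of a segment depends only on its boundary transcripts.

(ii) The mutual informations satisfy $I(Z_1,\dots,Z_M;\Pi_i)\le\kappa$ and $I(\Pi_i;\Pi_j)\le2\kappa$ for $i\ne j$. Indeed, by the chain rule and convexity, the law of $\Pi_i$ given the inputs has divergence at most $\kappa$ from the product of its reference laws. Likewise, the joint law of $(\Pi_i,\Pi_j)$ has divergence at most $2\kappa$ from the corresponding product. These divergences dominate the mutual informations.

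For $i\in\mathbb Z$ and $h\in\{1,3,9,\dots\}$, consider the segment of parties $i+1,\dots,i+3h$ and the sum over its middle third. Put

$$Y_{i,h}=\sum_{k=i+h+1}^{i+2h}Z_k,\qquad J_{i,h}=I(Y_{i,h};\Pi_i,\Pi_{i+3h}).$$

Write $j=i+3h$. By (i), the pair $(Y_{i,h},\Pi_i)$ is independent of $\Pi_j$ given $\Pi_{j-h}$. The chain rule and data processing give

$$J_{i,h}\le I(Y_{i,h};\Pi_i)+\big[I(\Pi_{j-h};\Pi_j)-I(\Pi_{j-3h};\Pi_j)\big].$$

For fixed $i$, the vectors $Y_{i,h}$ are independent across $h$, so the first terms add up to at most $\kappa$. For fixed $j$, the brackets telescope to at most $2\kappa$. Fewer than $M$ transcripts are nonempty. Hence

$$\sum_h\sum_iJ_{i,h}\le3\kappa M.$$

At least $\frac13\log M$ scales satisfy $h\le\sqrt M$. We can therefore fix such an $h$ and a residue class $\mathcal I$ modulo $h$ with

$$\sum_{i\in\mathcal I}J_{i,h}\le\frac{9\kappa M}{h\log M}.$$

Note that $\sum_{i\in\mathcal I}Y_{i,h}=\sum_jZ_j$. Let $w_i=\mathbb E[Y_{i,h}\mid\Pi_i,\Pi_{i+3h}]$. Each $Y_{i,h}$ has law $\mathcal N(0,h'I)$ for some $h'\le h$. For $h'>0$, a law with mean $w$ has divergence at least $\|w\|^2/(2h')$ from this Gaussian. Thus $\mathbb E\|w_i\|^2\le2hJ_{i,h}$.

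Split $\mathcal I$ into three classes modulo $3h$. Fix one class and condition on all its transcripts $\Pi_i$. By (i), its vectors $Y_{i,h}$ are conditionally independent with means $w_i$. They are also unconditionally independent and centered. Therefore

$$\mathbb E\langle w_i,w_{i'}\rangle=\mathbb E\langle Y_{i,h},Y_{i',h}\rangle=0\qquad(i\ne i').$$

Conditioning also on $\mathcal V$ changes the conditional mean only in the segment that contains party $M$. By Jensen's inequality, this class contributes at most

$$\Big(\sum_i\mathbb E\|w_i\|^2\Big)^{1/2}+\sqrt{hd}\le\sqrt{\frac{18\kappa M}{\log M}}+\sqrt{d\sqrt M}.$$

Adding the three classes proves the lemma. □

We now convert Lemma 5 into a bound on estimation. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let party $j$ observe $au+Z_j$. The parties may also make $N$ adaptive *probes* in total. A probe chooses a unit vector $y$ and privately returns $\langle y,u\rangle+\omega\zeta$, with fresh $\zeta\sim\mathcal N(0,1)$.

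**Lemma 6.** *If the messages have budget $\kappa\ge d$ and party $M$ outputs $\hat u$ with $\|\hat u\|\le1$, then*

$$(d-1)\,\mathbb E\langle\hat u,u\rangle\le Ca\min\Big\{\sqrt{Md},\sqrt{\frac{\kappa M}{\log M}}\Big\}+\frac{\sqrt N}\omega .$$

**Proof.** The experiment makes sense for every $u\in\mathbb R^d$. Let $G(u)=\mathbb E_u\hat u$. Only the observations and the probe answers have conditional densities that depend on $u$. Differentiating these Gaussian densities shows that the Jacobian of $G$ is $\mathbb E_u[\hat uS^\top]$, where

$$S=a\sum_jZ_j+\omega^{-1}\sum_{\rm probes}\zeta y.$$

The divergence theorem on the sphere then gives

$$(d-1)\,\mathbb E\langle G(u),u\rangle=\mathbb E\big\langle(I-uu^\top)\hat u,\ S\big\rangle .$$

The probe terms are martingale differences, so they contribute at most $\sqrt N/\omega$.

For fixed $u$, the experiment is a line protocol with inputs $Z_j$, and $\hat u$ is a function of $\mathcal V$. The remaining contribution is thus at most $a\|\mathbb E_u[\sum_jZ_j\mid\mathcal V]\|_{\rm rms}$. This is at most $a\sqrt{Md}$. By Lemma 5 and $\kappa\ge d$, it is also at most $Ca\sqrt{\kappa M/\log M}$. □

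We turn to the functions. Let $F_i^{(t)}$ and $F^{(t)}$ be obtained by replacing $u_{t+1},\dots,u_T$ with zero. Let $P_t$ project onto the orthogonal complement of $u_1,\dots,u_t$.

We say that $x$ *hits $t$* if $x_t\ge\delta$ and $\|P_tx\|\le\frac14$. In that case

$$\Big\langle\frac{P_{t-1}x}{\|P_{t-1}x\|},u_t\Big\rangle\ge\frac\delta{\sqrt{\delta^2+1/16}}\ge3\delta. \tag{7}$$

We call $x$ *$t$-safe* if $\|x\|\ge4\sqrt T$ or if $x_k<\delta$ for all $k>t$.

**Lemma 7.** *Both instances have the following properties.*

1. *Each $F_i$ is $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F\le T$.*
2. *If $x$ is $(T-1)$-safe, then $\|\nabla F(x)\|\ge1/100$.*
3. *If $t<T$ and $x$ is $t$-safe, then $\nabla F_i(x)=\nabla F_i^{(t+1)}(x)$. This also equals $\nabla F_i^{(t)}(x)$ if $i\notin A_{t+1}$, or if $t\ge1$ and $x$ does not hit $t$.*
4. *If $i\notin A_t$ and $x$ does not hit $t$, then $\nabla F_i^{(t)}(x)=\nabla F_i^{(t-1)}(x)$.*
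5. *We can write $\nabla F^{(t)}(x)=v(x,x_t)+\lambda(x,x_t)u_t$, where the functions $v,\lambda$ are determined by $u_1,\dots,u_{t-1}$. For $|\xi|\le\|P_{t-1}x\|$ we have $|\lambda(x,\xi)|\le2$, and both functions are Lipschitz in $\xi$ with a constant depending only on $T$.*

**Proof.** (1) We have $\langle\nabla H,u_t\rangle=x_t-p(x_t)$ and $\|\nabla^2H\|\le1$. The third derivative of $H$ has operator norm at most $\sup|p''|$.

By (6), no $x_t$ equals $\frac12$ where $\|\nabla H\|<\frac13$, so $j(x)$ is locally constant there. Where $\|\nabla H\|>\frac14$, every $\psi_t$ vanishes. Thus each $\psi_t$ is smooth, and at most one is nonzero near any point. On its support, (6) gives $|x_t|\le\frac14+4\delta$. Hence $\|\nabla\psi_t\|\le6$ and $\|\nabla^2\psi_t\|\le C$.

Any sum $\Phi$ of distinct terms $\varphi(x_t)$ satisfies $0\le\Phi\le\sqrt T\|x\|$, $\|\nabla\Phi\|\le\sqrt T$ and $\|\nabla^2\Phi\|\le2$. Also $\|\nabla\chi\|\le T^{-1/2}$, $\|\nabla^2\chi\|\le C/T$, and $\chi=0$ for $\|x\|\ge4\sqrt T$. So $\|\nabla^2(\chi\Phi)\|\le C$, which proves smoothness. Finally, $F(0)=0$ and $F(x)\ge\|x\|^2/2-\sqrt T\|x\|-1/120\ge-T$.

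(2) Suppose $\|x\|\ge2\sqrt T$. Then all $\psi_t$ vanish near $x$, and $-\nabla\chi$ is a nonnegative multiple of $x$. Hence $\|\nabla F\|\ge\|x\|-\sqrt T\ge1$.

Otherwise $j=j(x)\le T$, and $F=H-\psi_j/60$ near $x$. If $\|\nabla H\|\ge\frac18$, then $\|\nabla F\|\ge\frac18-\frac1{10}$. If $\|\nabla H\|<\frac18$, then (6) gives $\langle\nabla F,u_j\rangle\le4\delta-\frac1{60}<-\frac1{100}$.

(3) For $\|x\|\ge4\sqrt T$, all the gradients equal $x$. Otherwise, near $x$, the truncations change neither $H$, nor the terms $\varphi(x_k)$, nor $j\le t+1$. The only remaining difference is $\psi_{t+1}$. It is retained in $F_i^{(t+1)}$, and it appears only for $i\in A_{t+1}$.

If $x$ does not hit $t$, then either $x_t<\delta$, so that $j\le t$, or $\|\nabla H\|\ge\|P_tx\|>\frac14$. In both cases $\psi_{t+1}$ vanishes near $x$.

(4) If $x_t<\delta$, argue as in (3). If $\|P_tx\|>\frac14$, all $\psi_k$ vanish near $x$ in both truncations, and the separate term $\chi\varphi(x_t)$ does not occur in $F_i$.

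(5) In the truncated function,

$$\|\nabla H\|^2=\|x\|^2-\sum_{k\le t}x_k^2+\sum_{k\le t}(x_k-p(x_k))^2 .$$

Hence $F^{(t)}(x)=\Gamma(\|x\|^2,x_1,\dots,x_t)$. The function $\Gamma$ does not depend on $d$ or on the $u_k$, and it is smooth near the set of feasible arguments. Take $\lambda=\partial_t\Gamma$ and $v=2(\partial_0\Gamma)x+\sum_{k<t}(\partial_k\Gamma)u_k$. For $\|x\|\ge4\sqrt T$ these equal $0$ and $x$, so compactness gives the Lipschitz bound.

Where $\frac18\le\|\nabla H\|\le\frac14$, the partial derivative of $\|\nabla H\|^2$ in $x_t$ has absolute value at most $3$. That of $\|\nabla H\|$ is then at most $12$. Therefore $|\lambda|\le1+(1+16\cdot12\cdot0.254)/60<2$. □

Now draw $(u_1,\dots,u_T)$ uniformly among orthonormal frames, and fix the random seeds of the algorithm. Below, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over algorithms. We use the spherical cap bound [22]: if $u$ is uniform on the unit sphere of $\mathbb R^{k}$, $\|y\|\le1$ and $z>0$, then

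$$\Pr(\langle y,u\rangle\ge z)\le e^{-kz^2/2}. \tag{8}$$

Define an *ideal run* that has a level $t$ and answers queries using $F_i^{(t)}$. Slot 1 has level 1. In a later slot, if a query by a worker in $A_{t+1}$ hits the current level $t$, the level rises by one before that slot's queries are answered. The run stops if it reaches level $T$.

*Phase $t$* begins when the level becomes $t$. At that moment, given the history and $u_1,\dots,u_{t-1}$, the vector $u_t$ is uniform on the unit sphere of a space of dimension $d-t+1$. Given an integer $W$, call the phase *short* if the level rises again within $W$ slots.

**Lemma 8.** *Let $s\ge0$ and $\alpha=s^2/n$. For one of the two instances, there is an integer $W\ge c(R+\alpha+\sqrt{\alpha\Lambda})$ such that, for large $d$, each phase is short with probability at most $1/4$.*

**Proof.** Condition on the history at the start of phase $t$ and on $u_1,\dots,u_{t-1}$. Freeze the level at $t$, which does not change the time of the first hit.

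*Instance I.* Answer all workers outside $A_t$ using $F_i^{(t-1)}$. By Lemma 7(4), this changes nothing until a worker of $A_{t+1}$ hits $t$. Now only the answers given to $A_t$ involve $u_t$.

First take $W=(\tau+1)\lfloor M/3\rfloor$. No information can travel from $A_t$ to $A_{t+1}$ in $W$ slots. By (7) and (8), a hit has probability at most $nKe^{-2\delta^2d}$ for $d\ge2T$.

Next take $W=(\tau+1)\lfloor\delta^2/(2\nu)\rfloor$. At most $\delta^2/\nu$ vectors enter $A_{t+1}$ in $W$ slots. Let $\mathbb Q$ be the law in which those vectors are replaced by pure noise. Under $\mathbb Q$, the queries of $A_{t+1}$ are independent of $u_t$, so $\mathbb Q(\text{hit})\le nKe^{-2\delta^2d}$.

Under $\mathbb Q$, the likelihood ratio of a received vector with signal $a$ has conditional second moment $e^{\|a\|^2/\sigma_g^2}\le e^{\nu d}$. The full likelihood ratio therefore has second moment at most $e^{\delta^2d}$. Cauchy–Schwarz gives $\Pr(\text{hit})\le\sqrt{nK}e^{-\delta^2d/2}=o(1)$.

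The larger of these two choices satisfies $W\ge cR$.

*Instance II.* We claim that, for $s>0$ and $W\ge R$,

$$\Pr(\text{short})\le C\min\Big\{\sqrt{\frac W\alpha},\ \frac W{\sqrt{\alpha\Lambda}}\Big\}+o(1). \tag{9}$$

We simulate the phase in the setting of Lemma 6, in the range of $P_{t-1}$, with $u=u_t$ and $\omega=d^{-3/4}$. Party $j$ simulates the workers of $V_j$.

A party answers at most $Q=\lfloor2n/M\rfloor W$ queries. Give it $Q$ independent samples from $\mathcal N(u,s^2I/(4d))$. Since the sample mean is sufficient, it can generate them from private randomness and one observation $au+Z_j$, where

$$a^2=\frac{4dQ}{s^2}\le\frac{8dW}{M\alpha}.$$

For a query $x$, the party probes $P_{t-1}x/\|P_{t-1}x\|$. It clips the answer to $[-1,1]$ and multiplies by $\|P_{t-1}x\|$, obtaining an estimate $\xi$ of $x_t$. If $P_{t-1}x=0$, it sets $\xi=0$. Using a fresh sample $Y$, it answers

$$v(x,\xi)+\lambda(x,\xi)Y+\mathcal N\Big(0,\frac{s^2}d\Big(1-\frac{\lambda(x,\xi)^2}4\Big)I\Big).$$

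Given $u$, $\xi$ and the simulated past, this is Gaussian with the correct covariance $s^2I/d$. By Lemma 7(5), its mean is exact for $\|x\|\ge4\sqrt T$, and otherwise has expected error $O(\omega)$. The expected total variation error per query is thus $O(\omega\sqrt d)=o(1)$. The simulation can therefore be coupled to agree with the phase with probability $1-o(1)$.

A message between parties is a channel output, generated by its sender. Its divergence from pure noise is at most $\nu d/2$. At most $4\lceil W/(\tau+1)\rceil$ such messages cross each edge of the line.

After $W$ slots, the parties also probe the queries of the next slot. Call a probed direction a *candidate* if its probe answer exceeds $2\delta$. Fix a $(\delta/2)$-net of the unit sphere with $e^{O(d)}$ points. In one sweep along the line, the parties pass to party $M$ the net point nearest to some candidate, or $0$ if there is none. This is the output $\hat u$.

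With probability $1-o(1)$, all probe errors are below $\delta/2$. On that event, every nonzero output has correlation at least $\delta$ with $u$, and by (7) a hit produces a candidate. Hence

$$\mathbb E\langle\hat u,u\rangle\ge\delta\Pr(\text{short})-o(1).$$

With uniform reference laws, the sweep adds $O(d)$ to the budget. Since $W\ge R$, we may take $\kappa=Cd\nu W/(\tau+1)\ge d$. There are $N\le n(W+1)$ probes, so $\sqrt N/(\omega d)=o(1)$. Substituting $a$ and $\kappa$ into Lemma 6 gives (9).

*Choice of instance.* Let $X=c_1\max\{\alpha,\sqrt{\alpha\Lambda}\}$ for a small absolute constant $c_1$. If $X\ge2R$, use Instance II with $W=\lfloor X\rfloor$. Then (9) is at most $C\sqrt{c_1}+o(1)\le1/4$. If $X<2R$, use Instance I. □

We can now finish the lower bound.

**Proof of Theorem 2.** For an integer $T\ge2$, set

$$f_i(x)=\frac\Delta TF_i\Big(x\sqrt{\frac{LT}{L_0\Delta}}\Big),\qquad s^2=\frac{L_0\sigma^2T}{L\Delta}.$$

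This scaling multiplies gradients by $\sqrt{L\Delta/(L_0T)}$. By Lemma 7(1), Assumption 2 holds. Take the instance and the integer $W$ from Lemma 8. Then $TW\ge4K$ whenever

$$T\ge C\min\Big\{\frac KR,\ \frac{\sqrt{nL\Delta K}}\sigma,\ \Big(\frac{nL\Delta K^2}{\sigma^2\Lambda}\Big)^{1/3}\Big\}.$$

This minimum is at most $3L\Delta/\mathcal E(K)$, so we choose $T=\max\{2,\lceil3CL\Delta/\mathcal E(K)\rceil\}$.

The expected number of short phases is at most $(T-1)/4$. By Markov's inequality, with probability at least $1/2$ fewer than $(T-1)/2$ phases are short. Reaching level $T$ would then take more than $(T-1)W/2\ge K$ slots. So the ideal run stays below level $T$ with probability at least $1/2$.

Consider a query or output chosen while the level is $t$, with $t=0$ for the first queries. Given the history and $u_1,\dots,u_t$, each later $u_k$ is uniform on the unit sphere in the range of $P_t$. By (8) and a union bound, all these points are safe for their levels, except with probability

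$$n(K+1)T\,e^{-\delta^2d/(64T)}=o(1).$$

When they are all safe, Lemma 7(3) shows that the true run coincides with the ideal run. Hence, with probability at least $1/3$, all true outputs are $(T-1)$-safe. By Lemma 7(2), on this event

$$\min_i\|\nabla f(\hat x_i)\|^2\ge\frac{L\Delta}{10^4L_0T}\ge c\min\{L\Delta,\mathcal E(K)\}.$$

Averaging over the seeds and fixing a suitable frame completes the proof. □

## 6. Conclusion

We determined the high-dimensional minimax rate of non-convex decentralized stochastic optimization under bounded outages and Gaussian link noise. The upper bound removes the heterogeneity assumption and the $n^5$ iteration requirement of [1]. The lower bound shows that gradient noise and link noise together create a third term, which every algorithm must pay.

The results are theoretical, and they concern a new algorithm rather than RDSGD itself. That algorithm uses a known spanning tree, a shared seed and known problem parameters, and the cost of decoding is not counted. The exact rate in small dimension, and on each individual graph, remains open.
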